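# On Optimality of Truncated Nyström Features and of Principal Component Analysis

Claude

*Autonomous unpublished manuscript*

**Abstract.** The Nyström method builds features for kernel regression from $p$ landmarks. When only $m<p$ features are wanted, it is customary to keep the leading eigenvectors of the $p\times p$ Gram matrix. We prove that for Gaussian landmarks this choice is exactly optimal, for every kernel matrix and all $p$ and $m$. The eigenvalues of its regression error matrix are jointly stochastically smaller than those of any other rule based on the Gram matrix, and its expected trace error is the smallest possible. The underlying theorem says that principal component analysis of a Gaussian sample is exactly minimax, for every spectrum, dimension and sample size. It follows that additional landmarks never increase the expected error. For uniformly sampled landmarks this fails: the worst ratio of the expected trace errors with $p$ and with $m$ landmarks is exactly $\binom pm$.

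*Keywords:* kernel regression, Nyström method, randomized SVD, principal component analysis, minimax estimation

## 1. Introduction

Kernel regression on $n$ points requires the solution of an $n\times n$ linear system. The Nyström method [21] replaces this system by a linear regression on a few features, which are inner products with landmarks in the feature space. The landmarks are either sampled data points or Gaussian combinations of data points [9, 22].

The number of landmarks may exceed the number of features. One can draw $p$ landmarks and keep the $m$ leading eigenvectors of their Gram matrix [6], computed exactly or by a randomized SVD [10, 11]. Trokicić and Todorović [16] study regression on such features. Their guiding idea is that $m$ features obtained from $p>m$ landmarks are better than $m$ features obtained from $m$ landmarks, and they observe a smaller error on 18 of 22 data sets. This raises two questions. Do additional landmarks always help? And are the leading eigenvectors the best use of them?

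Upper bounds on the error, including the sharp worst-case bounds for the randomized SVD in [8], do not compare two methods on the same matrix. A comparison for each realization is impossible, because adding a landmark can increase the error [12]. The questions therefore concern the distribution of the error.

Truncation of the Gram matrix is principal component analysis (PCA) of the landmarks, so these are also basic questions about PCA. The first is an instance of the problem of monotone learning curves [17], recently solved for Gaussian maximum likelihood under Kullback–Leibler loss [14]. For the second, the known minimax results determine the risk up to constant factors, under conditions on the spectrum [4, 13, 18]. Closest to our work are the lower bounds of Wahl [19, 20] for the risk averaged over all rotations of a fixed covariance matrix. To our knowledge, exact finite-sample optimality of PCA was known only for covariance matrices with two distinct eigenvalues, where the posterior of the subspace is a Bingham distribution [2].

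We answer both questions for Gaussian samples, with no condition on the spectrum. The smallest rotation-averaged risk *equals* the risk of PCA, even among estimators that know all the eigenvalues. This holds for the reconstruction error, for the squared Frobenius distance to the principal subspace, and for every unitarily invariant norm of the regression error matrix. Every formula for one of these risks of PCA, such as those that follow from [1], is thus a formula for the minimax risk.

The reduction to a Bayes problem by averaging over a group is classical [7]. The new step is a stochastic version of the Courant–Fischer principle, Lemma 3.3. We move a subspace along the continuous power iteration, the double bracket flow of [3], and show by reflecting one Ritz vector at a time that all posterior Ritz values increase stochastically.

Section 2 describes the features and their errors. Section 3 proves optimality and its consequences. Section 4 treats uniformly sampled landmarks, and Section 5 concludes.

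## 2. Kernel regression on compressed features

### 2.1. Nyström features

Let $K$ be an $n\times n$ kernel matrix of rank $d$. Write $K=\Phi\Phi^T$, where $\Phi\in\mathbb R^{n\times d}$ has rows $\phi_i^T$, and put $\Sigma=\frac1n\Phi^T\Phi\succ0$. The landmarks are the columns of a matrix $X\in\mathbb R^{d\times p}$. We use the notation
$$W=X^TX,\qquad S=XX^T,$$
and assume throughout that $1\le m\le p$ and $m<d$.

*Uniform landmarks* are drawn uniformly from $\phi_1,\dots,\phi_n$. *Gaussian landmarks* are independent $N(0,\Sigma)$ vectors. They can be generated for every kernel. If $G\in\mathbb R^{n\times p}$ is standard Gaussian, take $X=\Phi^TG/\sqrt n$, so that
$$W=\tfrac1nG^TKG,\qquad \Phi X=\tfrac1{\sqrt n}KG .$$

### 2.2. Exact and randomized eigenvalue decomposition

The methods that we compare differ only in the first step of the following algorithm.

**Algorithm 1.** Input: $W$, $\Phi X$, responses $z\in\mathbb R^n$, and $m$.

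1. Choose $T\in\mathbb R^{p\times m}$ such that $XT$ has rank $m$, using only $W$ and independent randomness.
2. Form the feature matrix $\Phi XT(T^TWT)^{-1/2}$.
3. Fit $z$ to these features by least squares.

The features are the coordinates of the projections of the $\phi_i$ onto $V=\operatorname{range}(XT)$. Three choices are of interest.

- *Truncation* takes for $T$ the $m$ leading eigenvectors of $W$. Then $V$ is the PCA subspace $\hat V_p$, spanned by the $m$ leading eigenvectors of $S$.
- The *plain Nyström method* uses $m$ landmarks and gives $\hat V_m$, which is their span.
- The *randomized decomposition* gives $V_{p,q}=\operatorname{range}(XW^q\Omega)$, where $\Omega\in\mathbb R^{p\times m}$ is standard Gaussian and $q\ge0$ is an integer. The case $q=1$ is the compression in Algorithm 2 of [16], with $m$ counting all columns of the sketch.

For Gaussian landmarks, $S$ almost surely has $\min(p,d)$ distinct nonzero eigenvalues, so $\hat V_p$ is unique.

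More generally, a *rule* is any measurable choice of an $m$-dimensional subspace $V(X,\xi)$, where $\xi$ is independent randomness. A rule is *equivariant* if $V(OX,\xi)=OV(X,\xi)$ for all orthogonal $O$. Every instance of Algorithm 1 is equivariant, since $X$ and $OX$ have the same Gram matrix.

### 2.3. Errors of a feature space

Let $P_V$ be the orthogonal projection onto $V$. The approximate kernel matrix is $L=\Phi P_V\Phi^T$, and its *trace error* is
$$t_\Sigma(V)=\tfrac1n\operatorname{tr}(K-L)=\operatorname{tr}\Sigma(I-P_V).$$
In PCA this is called the reconstruction error.

Let $Y$ and $Z$ be orthonormal bases of $V$ and $V^\perp$. For a target $z=\Phi w$, the fitted vector $z_V$ has in-sample error $\frac1n\|z-z_V\|^2=w^TR_\Sigma(V)w$, where
$$R_\Sigma(V)=\Sigma-\Sigma Y(Y^T\Sigma Y)^{-1}Y^T\Sigma=Z(Z^T\Sigma^{-1}Z)^{-1}Z^T. \tag{1}$$
The second equality holds because the ranges of $\Sigma^{1/2}Y$ and $\Sigma^{-1/2}Z$ are orthogonal complements.

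We call $R_\Sigma(V)$ the *regression error matrix*, and write $e_\Sigma(V)\in\mathbb R^{d-m}$ for its nonzero eigenvalues in decreasing order. The largest is the worst error over the unit ball of the reproducing kernel Hilbert space. Their sum is the mean error for $z\sim N(0,K)$. Independent centered noise of variance $\sigma^2$ in the responses adds $\sigma^2m/n$ to the expected error of every rule.

## 3. Analysis of the expected error

In this section the landmarks are Gaussian, and $\Sigma$ is an arbitrary positive definite matrix. Eigenvalues are listed in decreasing order. A function of several variables is called nondecreasing if it is nondecreasing in each variable. For a symmetric matrix $B$ and a subspace $N$, let $\theta(B,N)$ be the vector of *Ritz values*, that is, the eigenvalues of the compression of $B$ to $N$.

We begin with two known theorems.

**Theorem 3.1** (interlacing and the eigenvector–eigenvalue identity; see [5]). *Let $B$ be symmetric, with eigenvalues $b_1>\dots>b_d$ and unit eigenvectors $y_j$. Let $u$ be a unit vector and $\theta=\theta(B,u^\perp)$. Then $b_{l+1}\le\theta_l\le b_l$ for all $l$, and*
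$$(u^Ty_j)^2=\pi_j(\theta):=\frac{\prod_{l=1}^{d-1}(b_j-\theta_l)}{\prod_{l\ne j}(b_j-b_l)} .$$

**Theorem 3.2** (Ky Fan's maximum principle). *Let $C=\sum_ic_iu_iu_i^T$, with orthonormal $u_i$ and $c_1\ge\dots\ge c_d$. Among subspaces of dimension $m$, the quantity $\operatorname{tr}CP_V$ is maximized by $\operatorname{span}(u_1,\dots,u_m)$. The maximizer is unique if $c_m>c_{m+1}$.*

The posterior distributions that we will meet have the following form. Let $\nu$ be a compactly supported probability measure on the symmetric $d\times d$ matrices, invariant under $B\mapsto OBO^T$ for all orthogonal $O$. For a symmetric matrix $A$, define
$$E_A[h(B)]=\frac{\int h(B)\,e^{\operatorname{tr}AB}\,\nu(dB)}{\int e^{\operatorname{tr}AB}\,\nu(dB)} . \tag{2}$$
Let $a_1\ge\dots\ge a_d$ be the eigenvalues of $A$, with orthonormal eigenvectors $u_1,\dots,u_d$. All results of this section rest on the next lemma.

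**Lemma 3.3.** *Let $N$ be a subspace of dimension $r$, where $0<r<d$, and let $F:\mathbb R^r\to\mathbb R$ be continuous and nondecreasing. Then*
$$\psi(s)=E_A\big[F(\theta(B,e^{sA}N))\big]$$
*is nondecreasing in $s\in\mathbb R$.*

*Proof.* Monotonicity is preserved under pointwise limits, which allows two reductions. By mollification, we may assume that $F$ is continuously differentiable. By convolving $\nu$ with the uniform distribution on a small Frobenius ball, we may assume that $\nu$ has a conjugation-invariant density $\rho$ with respect to Lebesgue measure.

Since $N$ is arbitrary and $e^{(s+s')A}=e^{s'A}e^{sA}$, it suffices to show that $\psi'(0)$ exists and is nonnegative.

Write $A$ and $B$ in blocks with respect to $N\oplus N^\perp$. For small $s$, the subspace $e^{sA}N$ is the graph of a map $sA_{21}+O(s^2)$. It therefore has an orthonormal basis
$$\begin{pmatrix}I\\ sA_{21}\end{pmatrix}+O(s^2),$$
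in which the compression of $B$ is
$$B_{11}+s\,(A_{12}B_{21}+B_{12}A_{21})+O(s^2).$$

For almost every $B$, the eigenvalues $\theta_j$ of $B_{11}$ are simple. Let $v_j$ be corresponding unit eigenvectors. The derivative of the $j$-th Ritz value at $s=0$ is then
$$\tau_j=2\,v_j^TA_{12}B_{21}v_j .$$
By Weyl's inequality, the difference quotients are uniformly bounded on the support of $\nu$. Dominated convergence gives
$$\psi'(0)=\sum_{j=1}^rE_A\big[\partial_jF(\theta)\,\tau_j\big]. \tag{3}$$
The same numbers $\tau_j$ appear in the exponent of (2):
$$\operatorname{tr}AB=\operatorname{tr}A_{11}B_{11}+\operatorname{tr}A_{22}B_{22}+\sum_{l=1}^r\tau_l . \tag{4}$$

Fix $j$, put $H=I-2v_jv_j^T$, and consider the change of variables
$$(B_{11},B_{21},B_{22})\longmapsto(B_{11},B_{21}H,B_{22}).$$
For fixed $B_{11}$ it is an orthogonal transformation of $B_{21}$, so it preserves Lebesgue measure. Since $HB_{11}H=B_{11}$, it is also conjugation by $\operatorname{diag}(H,I)$, so it preserves $\rho$. It fixes $\theta$ and all $\tau_l$ with $l\ne j$, and it changes the sign of $\tau_j$. By (4), it fixes $\operatorname{tr}AB-\tau_j$.

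Averaging the integral with its transformed version yields
$$\int\partial_jF(\theta)\,\tau_j\,e^{\operatorname{tr}AB}\rho(B)\,dB=\int\partial_jF(\theta)\,\tau_j\sinh(\tau_j)\,e^{\operatorname{tr}AB-\tau_j}\rho(B)\,dB\ \ge0 .$$
Hence every term of (3) is nonnegative. □

**Corollary 3.4.** *Suppose that $a_m>a_{m+1}$, and let $N_0=\operatorname{span}(u_{m+1},\dots,u_d)$. For every subspace $N$ of dimension $d-m$ and every continuous nondecreasing $F$,*
$$E_A[F(\theta(B,N_0))]\le E_A[F(\theta(B,N))].$$

*Proof.* Suppose first that $N$ is the graph of a linear map $M:N_0\to N_0^\perp$. For $s>0$, the subspace $e^{-sA}N$ is the graph of a map of norm at most $e^{-s(a_m-a_{m+1})}\|M\|$. It therefore tends to $N_0$ as $s\to\infty$, and Lemma 3.3 gives the inequality. Graphs are dense among subspaces of dimension $d-m$, and the right side is continuous in $N$. □

In our application $B=-\Sigma^{-1}$, so by (1) this corollary controls the regression error. The trace error and the distance between subspaces involve other functions of $B$. We reach these by applying Lemma 3.3 to hyperplanes.

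**Lemma 3.5.** *Let $\nu$ be the law of $O\operatorname{diag}(b_1,\dots,b_d)O^T$, where $O$ is Haar distributed and $b_1\ge\dots\ge b_d$. If $g$ is nondecreasing on $\{b_1,\dots,b_d\}$, then*
$$E_A[g(B)]=\sum_{i=1}^dc_iu_iu_i^T\qquad\text{with}\quad c_1\ge\dots\ge c_d .$$
*If $g$ is strictly increasing, $b_1>b_d$ and $a_i>a_{i+1}$, then $c_i>c_{i+1}$.*

*Proof.* The matrix $E_A[g(B)]$ commutes with every orthogonal matrix that commutes with $A$. Thus it is diagonal in the basis $(u_i)$, and $c_i=c_{i+1}$ whenever $a_i=a_{i+1}$. From now on, let $a_i>a_{i+1}$.

Extend $g$ to a continuous nondecreasing function on $\mathbb R$. The $c_i$ then depend continuously on the $b_j$, so for the weak inequality we may assume that $b_1>\dots>b_d$. By Theorem 3.1, every unit vector $u$ satisfies
$$u^Tg(B)u=\Gamma(\theta(B,u^\perp)),\qquad\text{where}\quad\Gamma(\theta)=\sum_jg(b_j)\pi_j(\theta).$$

On the box $\prod_l[b_{l+1},b_l]$ we have $\pi_j\ge0$. We also have $\sum_j\pi_j=1$, by comparing leading coefficients in the Lagrange interpolation of $\prod_l(x-\theta_l)$ at $b_1,\dots,b_d$. In the interior of the box, $\partial_l\pi_j=-\pi_j/(b_j-\theta_l)$, and these derivatives sum to zero over $j$. Therefore
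$$\partial_l\Gamma(\theta)=-\sum_j\pi_j(\theta)\,\frac{g(b_j)-g(\theta_l)}{b_j-\theta_l}\le0 .$$
Composing $-\Gamma$ with the coordinatewise projection onto the box gives a continuous nondecreasing function on $\mathbb R^{d-1}$.

Let $u(s)$ be the unit vector in the direction of $e^{-sA}(u_i+u_{i+1})$. Then $u(s)^\perp=e^{sA}u(0)^\perp$. By Lemma 3.3, $E_A[u(s)^Tg(B)u(s)]$ is nonincreasing in $s$. Its limits at $-\infty$ and $+\infty$ are $c_i$ and $c_{i+1}$, so $c_i\ge c_{i+1}$.

For the strict inequality, write $g(b)=g_0(b)+\varepsilon b$, with $\varepsilon>0$ so small that $g_0$ is nondecreasing on the spectrum. By the first part, it suffices to treat $g(b)=b$. In the basis $(u_i)$, put $\Delta=B_{ii}-B_{i+1,i+1}$ and $\kappa=(a_i-a_{i+1})/2$. Exchanging the coordinates $i$ and $i+1$ preserves $\nu$ and $\operatorname{tr}AB-\kappa\Delta$, and changes the sign of $\Delta$. Thus $c_i-c_{i+1}=E_A[\Delta]$ is a positive multiple of
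$$\int\Delta\sinh(\kappa\Delta)\,e^{\operatorname{tr}AB-\kappa\Delta}\,\nu(dB).$$
This integral is positive, because $b_1>b_d$ implies that $\Delta$ does not vanish identically on the support of $\nu$. □

We can now prove the main result. Call $\ell_\Sigma(V)$ a *monotone loss* if it has one of the following two forms:

- **(a)** $\ell_\Sigma(V)=F(e_\Sigma(V))$, with $F$ continuous and nondecreasing;
- **(b)** $\ell_\Sigma(V)=\operatorname{tr}f(\Sigma)(I-P_V)-c$, with $f$ nondecreasing.

Here $F$, $f$ and the constant $c$ may depend on the eigenvalues $\lambda_1\ge\dots\ge\lambda_d$ of $\Sigma$.

Form (a) includes every unitarily invariant norm of $R_\Sigma(V)$. Form (b) includes the trace error and its excess over $\sum_{j>m}\lambda_j$. When $\lambda_m>\lambda_{m+1}$, it also includes
$$\|P_V-P_*\|_F^2=2\operatorname{tr}P_*(I-P_V),$$
where $P_*$ projects onto the leading $m$-dimensional eigenspace of $\Sigma$.

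**Theorem 3.6.** *Let $\Sigma\succ0$, let $\ell$ be a monotone loss, and let $V$ be any rule. Write $\mathcal R(\Sigma,V)=E[\ell_\Sigma(V(X,\xi))]$, where $X$ has $p$ independent $N(0,\Sigma)$ columns. Then*
$$\mathcal R(\Sigma,\hat V_p)\le\int\mathcal R(O\Sigma O^T,V)\,dO, \tag{5}$$
*where $dO$ is the Haar probability measure on the orthogonal group. In particular, every equivariant rule, and so every instance of Algorithm 1, satisfies*
$$\mathcal R(\Sigma,\hat V_p)\le\mathcal R(\Sigma,V). \tag{6}$$
*If $\ell$ is the trace error and $\Sigma$ is not a multiple of $I$, equality holds in (5) only when $V=\hat V_p$ almost surely.*

Inequality (6) for all losses of form (a) says that the vector $e_\Sigma(\hat V_p)$ is stochastically smaller than $e_\Sigma(V)$.

*Proof.* A monotone loss satisfies $\ell_{O\Sigma O^T}(OV)=\ell_\Sigma(V)$. The risk of an equivariant rule is therefore constant on the orbit $\{O\Sigma O^T\}$. This shows that (5) implies (6), and that the left side of (5) equals its own average over the orbit.

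Let $\Sigma'=O\Sigma O^T$ with $O$ Haar distributed. Given $\Sigma'$, draw the columns of $X$ independently from $N(0,\Sigma')$. It suffices to prove that almost surely
$$E[\ell_{\Sigma'}(\hat V_p)\mid X,\xi]\le E[\ell_{\Sigma'}(V)\mid X,\xi]. \tag{7}$$

Put $B=-(\Sigma')^{-1}$ and $A=S/2$. Since $\det\Sigma'$ is constant, the likelihood of $X$ is a constant multiple of $e^{\operatorname{tr}AB}$. The conditional law of $B$ given $(X,\xi)$ is therefore (2), with $\nu$ as in Lemma 3.5 and $b_j=-1/\lambda_j$. Under this conditioning $V$ is fixed, $\hat V_p=\operatorname{span}(u_1,\dots,u_m)$, and almost surely $a_m>a_{m+1}$.

Consider a loss of form (a). By (1), the $j$-th entry of $e_{\Sigma'}(V)$ is $-1/\theta_j(B,V^\perp)$. The map $\theta\mapsto-1/\theta$ is continuous and increasing on $[b_d,b_1]$, and we extend it by constants outside this interval. The loss is then a continuous nondecreasing function of $\theta(B,V^\perp)$. Since $\hat V_p^\perp=N_0$, Corollary 3.4 gives (7).

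Consider a loss of form (b). Apply Lemma 3.5 with $g(b)=f(-1/b)$. It shows that
$$C:=E[f(\Sigma')\mid X,\xi]=\sum_ic_iu_iu_i^T,\qquad c_1\ge\dots\ge c_d . \tag{8}$$
The right side of (7) equals $\operatorname{tr}C(I-P_V)-c$, so (7) follows from Theorem 3.2.

For the trace error, $g$ is strictly increasing. If $\Sigma$ is not a multiple of $I$, then $c_m>c_{m+1}$, and (7) is strict whenever $V\ne\hat V_p$. □

**Corollary 3.7** (exact minimaxity and admissibility). *Let $\mathcal C$ be any set of positive definite matrices that is closed under orthogonal conjugation. For every monotone loss,*
$$\inf_V\ \sup_{\Sigma\in\mathcal C}\mathcal R(\Sigma,V)=\sup_{\Sigma\in\mathcal C}\mathcal R(\Sigma,\hat V_p),$$
*where the infimum is over all rules. Moreover, a rule whose expected trace error is at most that of PCA for every $\Sigma$ coincides with PCA almost surely.*

*Proof.* For $\Sigma\in\mathcal C$, the right side of (5) is at most the supremum of the risk of $V$ over $\mathcal C$. This proves the first claim. For the second, apply the equality case of Theorem 3.6 to one nonscalar $\Sigma$, and note that all the laws of $X$ involved have the same null sets. □

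**Corollary 3.8** (additional landmarks help). *For every $\Sigma$ and every monotone loss, $E[\ell_\Sigma(\hat V_p)]$ is nonincreasing in $p\ge m$. The expected trace error is strictly decreasing unless $\Sigma$ is a multiple of $I$.*

*Proof.* Discarding the last of $p+1$ landmarks and returning $\hat V_p$ is an equivariant rule, so (6) applies. If $\hat V_p=\hat V_{p+1}$, then $\hat V_p$ is invariant under $xx^T$, where $x$ is the last landmark. This forces $x\in\hat V_p\cup\hat V_p^\perp$, an event of probability zero. The equality case of Theorem 3.6 now gives strictness. □

The next corollary establishes, for Gaussian landmarks and the trace error, the advantage over the plain Nyström method that [16] examined by experiment.

**Corollary 3.9** (randomized decomposition). *For every $\Sigma$, every $q\ge0$ and every loss of form (b),*
$$E[\ell_\Sigma(\hat V_p)]\le E[\ell_\Sigma(V_{p,q+1})]\le E[\ell_\Sigma(V_{p,q})]\le E[\ell_\Sigma(\hat V_m)].$$

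*Proof.* The first inequality is (6). Let $Q$ be an orthonormal basis of $\operatorname{range}\Omega$. Then $XQ$ has $m$ independent $N(0,\Sigma)$ columns, so $V_{p,0}$ has the law of $\hat V_m$. It remains to prove the middle inequality.

Define $H=\sum_ih_iu_iu_i^T$ to be $\log S$ on the range of $S$. On the kernel of $S$, let it be a constant small enough that $h_1\ge\dots\ge h_d$. Since $XW^q=S^qX$ and $V_{p,0}\subseteq\operatorname{range}S$, we have $V_{p,q}=e^{qH}V_{p,0}$.

The projection $P(s)$ onto $e^{sH}V_{p,0}$ satisfies $P'=(I-P)HP+PH(I-P)$. Take $C$ from (8), with $\xi=\Omega$, and work in the basis $(u_i)$. Using $P_{ii}=\sum_jP_{ij}^2$, we obtain
$$\frac d{ds}\operatorname{tr}CP(s)=\sum_{i,j}(c_i-c_j)(h_i-h_j)P_{ij}(s)^2\ge0 .$$
The conditional expected loss is thus nonincreasing in $q$. Taking expectations gives the inequality for the risks averaged over the orbit of $\Sigma$. By equivariance, these equal the risks at $\Sigma$. □

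Finally, (8) also orders the weights that should be given to the sample eigenvectors. Sheena and Takemura [15] proved the analogous statement for Stein's loss, which corresponds to the linear case $g(b)=b$ of Lemma 3.5.

**Corollary 3.10.** *Let $p\ge d$, and let $\hat\Sigma=\sum_is_iu_iu_i^T$, where the $u_i$ are the ordered eigenvectors of $S$ and the $s_i$ are functions of its eigenvalues. For every $\Sigma$, sorting the $s_i$ into decreasing order does not increase $E\|\hat\Sigma-\Sigma\|_F^2$.*

*Proof.* Both estimators have constant risk on each orbit. By (8) with $f(\lambda)=\lambda$, the conditional expected loss is $\sum_is_i^2-2\sum_is_ic_i+\|\Sigma\|_F^2$. The rearrangement inequality completes the proof. □

## 4. Results for uniformly sampled landmarks

We now determine how far Corollary 3.8 can fail when the landmarks are sampled data points. Here $\hat V_p$ is taken to be $\operatorname{range}X$ if $\operatorname{rank}X<m$, and ties between eigenvalues are broken arbitrarily.

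**Theorem 4.1.** *For every kernel matrix and for uniform landmarks, drawn with or without replacement,*
$$E[t_\Sigma(\hat V_p)]\le\binom pm E[t_\Sigma(\hat V_m)].$$
*For all $1\le m\le p$ the constant is the best possible. No smaller constant is valid for $V_{p,1}$ in place of $\hat V_p$ either.*

*Proof.* For an $m$-element subset $J$ of the landmarks, let $V_J$ be its span and $x_J$ the exterior product of its elements. We claim that every vector $\phi$ satisfies
$$\operatorname{dist}(\phi,\hat V_p)^2\le\sum_J\operatorname{dist}(\phi,V_J)^2. \tag{9}$$

If $\operatorname{rank}X<m$, then some $V_J$ equals $\hat V_p$, and (9) is clear. Otherwise, let the columns of $T$ be the $m$ leading right singular vectors of $X$, and let $\gamma>0$ be the product of the $m$ largest singular values. The exterior product of the columns of $XT$ has norm $\gamma$ and equals $\sum_J\det(T_J)x_J$, where $T_J$ consists of the rows of $T$ indexed by $J$. The Cauchy–Binet formula gives $\sum_J\det(T_J)^2=1$. By the Cauchy–Schwarz inequality,
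$$\gamma^2\operatorname{dist}(\phi,\hat V_p)^2\le\sum_J\|\phi\wedge x_J\|^2=\sum_J\|x_J\|^2\operatorname{dist}(\phi,V_J)^2 .$$
Since $\|x_J\|\le\gamma$, inequality (9) follows. Now average (9) over $\phi_1,\dots,\phi_n$ and take expectations. Each $V_J$ has the law of $\hat V_m$, which proves the upper bound.

For sharpness, use the linear kernel on $\mathbb R^{M+1}$, where $M\ge m$, with orthonormal basis $y_0,\dots,y_M$. Fix small rational numbers $\alpha,\varepsilon>0$, and form a data set with three kinds of points:

- a fraction $\alpha$ is divided equally among $\varepsilon y_1,\dots,\varepsilon y_M$;
- a fraction $\varepsilon^2$ equals $\varepsilon^{-1}y_0$;
- the remaining points equal $\varepsilon^2y_0$.

Sample with replacement and let $\varepsilon\to0$. Then $\Sigma\to y_0y_0^T$, so $t_\Sigma(V)=\operatorname{dist}(y_0,V)^2+o(1)$ uniformly in $V$. The span of $m$ landmarks contains $y_0$ unless all of them are of the first kind, in which case it is orthogonal to $y_0$. Hence $E[t_\Sigma(\hat V_m)]\to\alpha^m$.

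Among $p$ landmarks, consider the event that $m$ are distinct vectors of the first kind and the others are of the third kind. Its probability tends to
$$\binom pm\alpha^m(1-\alpha)^{p-m}\prod_{i=0}^{m-1}\Big(1-\frac iM\Big).$$
On this event, $S$ has eigenvalue $\varepsilon^2$ in the $m$ sampled directions and eigenvalue $(p-m)\varepsilon^4$ in the direction $y_0$. Thus $\hat V_p\perp y_0$ for small $\varepsilon$.

On the same event, the rows of $SX\Omega$ in the $m$ sampled directions form $\varepsilon^3$ times an almost surely invertible Gaussian matrix, while the row in the direction $y_0$ is $O(\varepsilon^6)$. So $\operatorname{dist}(y_0,V_{p,1})\to1$ almost surely as well.

Letting $M\to\infty$ and $\alpha\to0$ shows that neither method admits a constant below $\binom pm$. Replicating every data point sufficiently many times gives the same conclusion for sampling without replacement. □

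For the values $p=50$ and $m=10$ used in [16], the constant exceeds $10^{10}$. The improvement observed there is therefore a property of the data sets, which uniform sampling does not guarantee.

## 5. Conclusion

We asked whether additional landmarks improve a fixed number of Nyström features, and whether truncation is the best use of them. For Gaussian landmarks both answers are yes, for every kernel matrix. The reason is that PCA of a Gaussian sample is exactly minimax on every orbit of covariance matrices. For uniform landmarks, additional landmarks can multiply the expected trace error by a factor arbitrarily close to $\binom pm$, and by no more.

The optimality concerns rules whose only information about the eigenvectors of $\Sigma$ comes from the landmarks. Methods that use the whole $n\times p$ block to choose the subspace, as in [12], lie outside this class. The regression error that we treat is that of least squares on the features. We leave open the corresponding statements for ridge regression and for the spectral norm of $K-L$.
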